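# Exact Three-Layered Perceptrons By Weighted Voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Zwietering, Aarts and Wessels that combinatorial optimization problems with linear cost comparisons and linear feasibility constraints are solved exactly by three-layered perceptrons. Every feasible solution votes for its own bits, with weight two to the power of its rank. The resulting network is quadratic in the number of solutions, whereas the original three-layered network is exponential in it.

**Keywords:** Combinatorial Optimization, Exact Representation, Multi-Layered Perceptrons, Threshold Circuits

## Introduction

A perceptron solves a combinatorial optimization problem *exactly* if it returns the optimal solution for every real valued instance. The main theorem of Zwietering, Aarts and Wessels [8, Theorem 5] says that three layers suffice whenever the comparison of two costs is a linear test and the feasibility of a solution is a conjunction of linear tests. The purpose of this paper is to prove that theorem directly.

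The difficulty is that feasibility depends on the instance. A solution is optimal if it is feasible and every rival is either infeasible or worse. Translating this sentence into nodes, and then reading off the bits of the optimum, takes four layers. The proof in [8] therefore has three stages:

1. The problem is decomposed into binary classification problems.
2. Set identities show that each of these is solved with four layers.
3. One layer is removed by a separate theorem, which identifies the sets classified with any number $m\ge 3$ of layers as the finite unions of pseudo-polyhedra.

The other approaches known to us share the mechanism of the third stage: the input space is cut into convex pieces, which are recognized separately and then reassembled. This mechanism appears in Lippmann [4], and Khalife, Cheng and Basu [3] use it to represent all piece-wise constant functions with two hidden layers. Its leanest form is a look-up table, with one node for each output pattern of the first layer and with the answer for that pattern stored in the output weights. As a bare existence argument the table is also brief. However, it specifies the network only through the optimal solutions on all the pieces, of which there may be exponentially many in the number of solutions.

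Our proof has none of the three stages and no table. It defines the network by two formulas and verifies it with one fact: among distinct powers of two, the largest exceeds the sum of the others. It uses no lemma and no cited result.

The ingredients are known. Our first layer is that of [8]. Finding ranks by counting comparisons is a standard device in parallel sorting (see Muller and Preparata [6] and, for threshold networks, Siu and Bruck [7]). Writing a function of an integer as a sum of steps is classical in threshold logic (see Minnick [5]), as is the use of geometric weights to evaluate a decision list (see Anthony [1]). Closest to our last two layers is the work of DiCicco, Podolskii and Reichman [2]. They turn comparisons of minima of integer linear forms on Boolean inputs into decision lists and depth-two threshold circuits. The sizes there grow with the range of the forms, so that real valued costs are not covered. Our contribution is to replace the cost and the feasibility of a solution by one integer, its penalized rank, which is an affine function of the outputs of the first layer and therefore needs no layer of its own.

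Section 1 gives the definitions and Section 2 the complete proof. In Section 3 we derive the piece-wise linear case and the classification theorem of [8]. In Section 4 we compare network sizes and show that taking unions of convex pieces cannot match ours. We close with some remarks.

## 1 Combinatorial Optimization And Multi-Layered Perceptrons

We use the model of [8]. Let $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ for $\lambda<0$. A *node* applies $\Theta$ to an affine function of its inputs. An *$m$-layered perceptron* ($m$-LP) consists of $m$ layers of nodes. The first layer reads $x\in\mathbb R^N$, each further layer reads only the preceding layer, and the last layer gives the output. A layer that would be empty is given one idle node.

A *closed half-space* is a set $\{x\mid a\cdot x+b\ge0\}$, where $a=0$ is allowed. These are the sets tested by nodes of the first layer. Their complements are the *open half-spaces*. A *pseudo-polyhedron* is an intersection of finitely many half-spaces of either kind.

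A *combinatorial optimization problem* $(I,S,F,(c,p))$ has a set of instances $I\subseteq\mathbb R^N$ and a set of solutions $S\subseteq\{0,1\}^K$. Each $x\in I$ determines a nonempty set $F(x)\subseteq S$ of feasible solutions and a cost function $c(\cdot\,;x):S\to\mathbb R$. We write
$$F=\bigcup_{x\in I}F(x),\qquad n=|F|.$$
Ties are broken by an injective preference function $p:F\to\mathbb R$. For $y,z\in F$, feasible at $x$ or not, we say that *$y$ beats $z$ at $x$* if
$$c(y;x)<c(z;x),\qquad\text{or}\qquad c(y;x)=c(z;x)\ \text{ and }\ p(y)>p(z).$$
For each $x$ this is a strict linear order on $F$. The *optimal solution* $y^*(x)$ is the member of $F(x)$ that beats all its other members. An $m$-LP is *exact* if its output equals $y^*(x)$ for all $x\in I$.

We impose two conditions.

**(A)** For all $y,z\in F$, the set $\Psi_{y,z}=\{x\in I\mid c(y;x)\le c(z;x)\}$ is the intersection of $I$ with a closed half-space.

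**(B)** For all $y\in F$, the set $\Phi_y=\{x\in I\mid y\in F(x)\}$ is the intersection of $I$ with finitely many open or closed half-spaces.

We call the half-spaces in (B) the *constraints* of $y$, and denote by $L$ their total number over all $y\in F$. The hypotheses of [8, Theorem 5] give (A) and (B) with $I=\mathbb R^N$ and $S=\{0,1\}^K$. As in that theorem, the costs themselves need not be affine and $p$ is arbitrary.

## 2 Weighted Voting And Exact Three-Layered Perceptrons

The following theorem contains Theorem 5 of [8] and its special case, Theorem 4 of [8].

**Theorem 1** *Every combinatorial optimization problem satisfying (A) and (B) is solved by an exact 3-LP with $N$ inputs and $K$ outputs. It suffices to take $\frac12n(n-1)+L$ nodes in the first layer and $n^2$ nodes in the second.*

**Proof**

For $y\in F$ and $x\in I$ define the *score*
$$s_y=\#\{z\in F\mid y\text{ beats }z\text{ at }x\}\;-\;n\cdot\#\{\text{constraints of }y\text{ violated by }x\}. \tag{1}$$
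We claim that
$$y_i^*(x)=\Theta\Big(\sum_{y\in F}(2y_i-1)\,\lfloor 2^{s_y}\rfloor\Big),\qquad i=1,\dots,K. \tag{2}$$
An infeasible solution has a negative score and contributes nothing. Feasible solutions have nonnegative scores, and of any two the better one has the strictly higher score, by transitivity. Their weights $\lfloor2^{s_y}\rfloor$ are thus distinct powers of two, the largest belonging to $y^*(x)$. This weight exceeds all the others together, so the sum has the sign of $2y^*_i(x)-1$. This proves (2).

It remains to read (2) as a 3-LP. The first layer has a node testing $\Psi_{y,z}$ for each pair with $p(y)>p(z)$. If its output is $w$, then $w$ indicates that $y$ beats $z$, and $1-w$ that $z$ beats $y$. It also has a node for each constraint, testing that half-space or its complement, whichever is closed. By (1), every score is an affine function of these outputs.

The second layer can therefore consist of the nodes $\Theta(s_y-r)$, for $y\in F$ and $r=0,\dots,n-1$. Since $s_y$ is an integer less than $n$,
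$$\lfloor2^{s_y}\rfloor=\Theta(s_y)+\sum_{r=1}^{n-1}2^{r-1}\,\Theta(s_y-r). \tag{3}$$
Hence the sum in (2) is linear in the outputs of the second layer, and (2) is a node of the third. $\square$

**Example 1 (A Knapsack With Two Items)**

Two items of sizes $x_1,x_2\ge0$ are available to fill a knapsack of size 1. Each of the $n=4$ solutions $y\in\{0,1\}^2$ has cost $-y\cdot x$ and the single constraint $y\cdot x\le1$. For $x=(0.5,\,0.7)$ we find:

| $y$ | cost | solutions beaten | constraints violated | $s_y$ | $\lfloor2^{s_y}\rfloor$ |
|---|---|---|---|---|---|
| $(0,0)$ | $0$ | 0 | 0 | 0 | 1 |
| $(1,0)$ | $-0.5$ | 1 | 0 | 1 | 2 |
| $(0,1)$ | $-0.7$ | 2 | 0 | 2 | 4 |
| $(1,1)$ | $-1.2$ | 3 | 1 | $-1$ | 0 |

The outputs are $\Theta(-1+2-4)=0$ and $\Theta(-1-2+4)=1$, so the network selects the second item. Note that ranks are taken among all solutions, including the infeasible ones. This is why the condition "infeasible or worse" never has to be evaluated.

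## 3 Piece-Wise Linear Problems And Binary Classification

Theorem 1 extends to piece-wise linear data if we let each piece compete as a solution of its own.

**Corollary 1** *Suppose that for every $y\in F$ the set $\Phi_y$ is a finite union of sets $I\cap Q_{y,t}$, where $Q_{y,t}$ is a pseudo-polyhedron and $c(y;\cdot)$ agrees on $I\cap Q_{y,t}$ with an affine function $c_{y,t}$. Then the problem is solved by an exact 3-LP.*

**Proof**

Consider the problem whose solutions are the pairs $(y,t)$, with $t$ written in a fixed number of extra bits. Let $(y,t)$ be feasible on $I\cap Q_{y,t}$ and have cost $c_{y,t}(x)$. Break ties first by $p(y)$ and then by $t$. This problem satisfies (A) and (B), and its optimal pair has first component $y^*(x)$. Apply Theorem 1 and delete the output nodes for $t$. $\square$

For completeness we also recover the classification theorem [8, Corollary 1], on which the original proof of Theorem 1 depends. The only-if-part is the usual argument, as in [8, Theorem 3].

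**Corollary 2** *Let $m\ge3$. The indicator function of $V\subseteq\mathbb R^N$ is computed by an $m$-LP if and only if $V$ is a finite union of pseudo-polyhedra.*

**Proof**

($\Leftarrow$) Take $I=\mathbb R^N$, $S=\{0,1\}$ and $c(y;x)=-y$. Let $0$ be feasible everywhere and $1$ precisely on $V$. Then $y^*$ is the indicator function of $V$, and Corollary 1 gives a 3-LP for it. Each appended node $w\mapsto\Theta(w-1)$ adds a layer without changing the output.

($\Rightarrow$) The output depends only on the vector $h(x)$ of outputs of the first layer. Hence $V$ is a union of some of the finitely many sets $\{x\mid h(x)=w\}$, each of which is a pseudo-polyhedron. $\square$

## 4 The Complexity Of The Voting Perceptron

Suppose that every solution has $l$ constraints, so that $L=nl$. The numbers of hidden nodes then compare as follows.

| network | first hidden layer | second hidden layer | third hidden layer |
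|---|---|---|---|
| 4-LP of [8] | $\frac12n(n-1+2l)$ | $n^2$ | $n$ |
| 3-LP sketched in [8] | $\frac12n(n-1+2l)$ | roughly $(l+1)^n$ | none |
| 3-LP of Theorem 1 | $\frac12n(n-1+2l)$ | $n^2$ | none |

The exponential entry is the reason why four layers are recommended in [8]. We show that it cannot be avoided by a better choice of convex pieces, even if one may pass to the complement.

**Theorem 2** *Let $K\ge2$ and $n=2^K$. There is a problem with $n$ solutions, linear costs and at most one constraint per solution, such that neither of the sets $V_q=\{x\mid y_1^*(x)=q\}$, $q=0,1$, is a union of fewer than $2^{n/2-1}$ convex sets.*

**Proof**

Let $S=\{0,1\}^K$ and $I=\mathbb R^{2n}$. An instance consists of a pair $(u_y,v_y)$ for each $y\in S$. The cost of $y$ is $v_y$, and $p$ is arbitrary. The two constant vectors are always feasible, and any other $y$ is feasible if and only if $u_y\ge0$.

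Fix $q$, and let $D$ be the set of the $n/2-1$ nonconstant solutions with $y_1\ne q$. Consider the $2^{|D|}$ instances with
$$(u_y,v_y)=\begin{cases}(-1,-3)\text{ or }(3,1)&\text{if }y\in D,\\ (0,0)&\text{if }y=(q,\dots,q),\\ (0,1)&\text{otherwise.}\end{cases}$$
In each of them $(q,\dots,q)$ has cost 0 and every other feasible solution has cost 1, so they all lie in $V_q$.

At the midpoint of two different such instances, some $y\in D$ has $(u_y,v_y)=(1,-1)$. This solution is feasible with cost $-1$, whereas every solution with first bit $q$ has nonnegative cost. So the midpoint is not in $V_q$. A convex subset of $V_q$ therefore contains at most one of the $2^{|D|}$ instances. $\square$

For this problem, a 3-LP whose second layer recognizes convex sets and whose output nodes form unions of them, or complements of such unions, needs at least $2^{n/2-1}$ nodes in its second layer. The voting perceptron has $n^2$.

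## Concluding Remarks

The existence of exact three-layered perceptrons for combinatorial optimization follows from the identity (2). The same identity shows that instance-dependent feasibility can be handled in three layers with fewer nodes than the four-layered network of [8] uses.

That network does keep two advantages. Its nonzero weights after the first layer are $\pm1$, while our output weights reach $2^{n-2}$ in absolute value. Its second-layer nodes also have at most $l+1$ inputs, while ours have $n-1+l$. Both networks enumerate the solutions, and $n$ may be exponential in the size of an instance, so neither gives an efficient algorithm for hard problems.
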